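# Can Counterfactual Strata Be Learned Without Being Identified? Optimal Approximation Factors for Incentive Policies and Strata Prediction

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Counterfactual incentive methods sort users into strata, such as "Coupon Buyers" and "Always Buyers", and allocate incentives accordingly. They identify the strata by assuming that an incentive never deters a purchase, which no experiment can confirm. In this paper, we show that the strata can be learned without being identified, and we determine the exact price. First, we find in closed form the smallest factor within which a learned incentive policy can match the true loss of the best policy in a class. A voting method attains it at the optimal rate, respects the budget, and needs no outcome model. The factor grows as the square root of the harm of a deterred purchase, whereas it grows at least linearly for every method that selects or mixes policies from the class. We then characterize the optimal factor for every counterfactual decision problem with finitely many treatments, outcomes and decisions. Finally, we prove that a user's entire stratum under $K$ treatments can be predicted, with no cross-world assumption, within a factor of exactly $2-2^{1-K}$ of the best predictor in a class.

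**CCS CONCEPTS:** • Information systems → Recommender systems.

**KEYWORDS:** Counterfactual, Optimal treatment regime, Agnostic learning.

## 1 INTRODUCTION

An incentive pays off when it reaches a user who would not have bought without it. Li et al. [13] made this precise by dividing user-item pairs into five counterfactual strata. They identified the probability of each stratum, predicted the strata of individuals, and learned budgeted policies from these predictions.

Their identification argument excludes a sixth stratum, the "Sleeping Dogs" of Table 1, who buy only if left alone. Once this stratum is allowed, a Coupon Taker together with an Always Buyer produces the same data as a Coupon Buyer together with a Sleeping Dog. In general, differences in counterfactual risk are identified only for losses that are additive in the potential outcomes [8].

**Table 1: Six strata and the reward of releasing an incentive. The first five are those of [13], where $c'=0$ for coupons and $c'=c$ for cash.**

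| Stratum | $C(0)$ | $C(1)$ | $Y(0)$ | $Y(1)$ | Reward |
|---|---|---|---|---|---|
| Never Buyer (NB) | 0 | 0 | 0 | 0 | $0$ |
| Never Taker (NT) | 0 | 0 | 1 | 1 | $0$ |
| Coupon Taker (CT) | 0 | 1 | 0 | 0 | $-c'$ |
| Coupon Buyer (CB) | 0 | 1 | 0 | 1 | $s$ |
| Always Buyer (AB) | 0 | 1 | 1 | 1 | $-c$ |
| Sleeping Dog (SD) | 0 | 1 | 1 | 0 | $-d$ |

Previous studies either restore identification by assumption [6, 9, 13] or optimize a worst-case bound on the objective [1, 14, 20]. Neither approach answers a basic question. *If some model in our class predicts the strata well, how nearly can we match it, when no stratum is ever observed and no identifying assumption holds?*

We answer this question with guarantees of the form

$$\text{true loss of the learner}\ \le\ \alpha\cdot\text{true loss of the best model}+O\Big(\sqrt{\text{complexity}/n}\Big),$$

and we find the smallest possible $\alpha$. Neither loss can be estimated from the data, yet the inequality holds for every population. Table 2 lists the resulting factors.

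**Table 2: Approximation factors without monotonicity, with $w=c+c'$ and $\Delta=d-s-w$. A proper learner outputs a member of the class or a mixture of members.**

| Task | Proper learners, at least | Optimal factor |
|---|---|---|
| Incentive policy, $\Delta>0$ | $1+\dfrac{\Delta}{(\sqrt s+\sqrt w)^2}=\Theta(d)$ | $\dfrac{(\sqrt d+\sqrt w)^2}{(\sqrt d+\sqrt w)^2-\Delta}=\Theta(\sqrt d)$ |
| Classifying responders | $3$ | $(5+4\sqrt2)/7\approx1.52$ |
| Entire stratum, $K$ treatments | not studied | $2-2^{1-K}$ |

Our contributions are the following.

- We determine exactly which weighted guarantees on missed buyers, waste and harm are achievable. A counterfactual voting method, **CF-Vote**, attains all of them using the estimators of [13] (Section 3).
- We show that the optimal factor of any finite counterfactual problem equals the value of the best hint that is independent of each potential outcome. This gives a formula for every reward vector in the unit selection problem of [12] (Section 4).
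- We prove that the optimal factor for predicting the entire stratum is $2-2^{1-K}$ for every finite outcome set. For the prediction task of [13], it is $3/2$ (Section 4).

## 2 PRELIMINARIES AND DISCUSSIONS

### 2.1 Problem Setup

A user-item pair has features $X$, a release indicator $T\in\{0,1\}$, potential collection outcomes $C(t)$, and potential purchase outcomes $Y(t)$. As in [13], $C(0)=0$, and an uncollected incentive does not affect the purchase. The stratum $Z$ is therefore one of the six in Table 1. The joint law of $(X,Z)$, called the *population*, is arbitrary.

We observe $n$ independent records $(X,T,C(T),Y(T))$. We assume that $T$ is independent of $Z$ given $X$, and that the propensity $e(x)=\mathbb P(T=1\mid X=x)$ lies in $[\eta,1-\eta]$.

Let $s>0$, $c>0$, $c'\ge0$ and $d\ge s$, so that deterring a purchase costs at least as much as inducing one earns. Corollary 4.3 covers arbitrary rewards. Put $w=c+c'$ and $\Delta=d-s-w$.

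A policy $\pi$ maps features to release probabilities. It can lose reward in three ways:

$$\begin{aligned}
\mathrm{Miss}(\pi)&=s\,\mathbb E[(1-\pi(X))\,\mathbb I(Z=\mathrm{CB})],\\
\mathrm{Waste}(\pi)&=\mathbb E[\pi(X)\{c\,\mathbb I(Z=\mathrm{AB})+c'\,\mathbb I(Z=\mathrm{CT})\}],\\
\mathrm{Harm}(\pi)&=d\,\mathbb E[\pi(X)\,\mathbb I(Z=\mathrm{SD})].
\end{aligned}$$

Its loss $L(\pi)$ is their sum. Its reward is $s\,\mathbb P(Z=\mathrm{CB})-L(\pi)$, so minimizing the loss maximizes the reward.

### 2.2 Counterfactual Estimators Without Monotonicity

The inverse propensity estimators of uplift and of wasted cost in [13] are, with $e=e(X)$,

$$\hat\tau=\frac{TY}{e}-\frac{(1-T)Y}{1-e},\qquad 
\hat\omega=c\Big[\frac{(1-T)Y}{1-e}-\frac{T(1-C)Y}{e}\Big]+c'\,\frac{TC(1-Y)}{e}.$$

Let $\tau(z)$ equal $1$ on CB and $-1$ on SD. Let $\omega(z)$ equal $c$ on AB, $c'$ on CT and $w$ on SD. Both functions vanish elsewhere. Table 1 gives

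$$\mathbb E[\hat\tau\mid X]=\mathbb E[\tau(Z)\mid X],\qquad \mathbb E[\hat\omega\mid X]=\mathbb E[\omega(Z)\mid X].\tag{1}$$

Section 3 uses only (1) and boundedness of the estimators. It therefore also applies to the doubly robust versions in [13], fitted on separate data, when either their propensity model or their outcome models are accurate.

The function $s\tau-\omega$ equals the reward on the first five strata, and equals $-(s+w)$ on SD. Thus the reward remains identified if $\Delta=0$, which is the case when only immediate revenue is counted. We have $\Delta>0$ when harm carries an extra penalty, and $\Delta<0$ when the goal is to classify users accurately.

### 2.3 Policy Learning up to a Factor

For $\boldsymbol\alpha=(\alpha_1,\alpha_2,\alpha_3)\in[1,\infty)^3$, let

$$L_{\boldsymbol\alpha}(\pi)=\alpha_1\mathrm{Miss}(\pi)+\alpha_2\mathrm{Waste}(\pi)+\alpha_3\mathrm{Harm}(\pi).$$

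We call $\boldsymbol\alpha$ *achievable* if, for every finite class $\Pi$ and known propensity, there are a learner $\hat\pi$ and a sequence $r_n\to0$ such that

$$\mathbb E\,L(\hat\pi)\le\min_{\pi\in\Pi}L_{\boldsymbol\alpha}(\pi)+r_n\quad\text{for every population.}$$

A *factor* $\alpha$ is achievable if $(\alpha,\alpha,\alpha)$ is. A learner is *proper* if its output lies in the convex hull $\mathrm{conv}(\Pi)$. All our lower bounds hold even for uniformly randomized experiments.

## 3 PROPOSED METHODS

### 3.1 Limitations of Existing Approaches

Maximizing any estimate of the reward over $\Pi$, or any bound on it, gives a proper learner. Methods built on five strata aim to be consistent when that model holds. Each design forces a factor that is linear in $d$.

**Theorem 3.1 (Limits of Proper and Five-Strata Learners).**

*(a) No proper learner achieves a factor below $1+\Delta/(\sqrt s+\sqrt w)^2$ if $\Delta\ge0$, or below $(s+w)/d$ if $\Delta<0$.*

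*(b) Let $\Delta>0$. If a learner's expected excess loss tends to zero on every population without Sleeping Dogs, then it achieves no factor below $d/(s+w)$.*

### 3.2 Counterfactual Voting Method

Fix $\boldsymbol\alpha\in[1,\infty)^3$ satisfying

$$\begin{aligned}
\alpha_1\Delta&\le\Big(\sqrt{(\alpha_1-1)d}+\sqrt{(\alpha_2-1)w}\Big)^2,\\
-\alpha_1\Delta&\le\Big(\sqrt{(\alpha_1-1)w}+\sqrt{(\alpha_3-1)d}\Big)^2.
\end{aligned}\tag{2}$$

CF-Vote lets the policies in $\Pi$ vote. When a weighted fraction $q$ votes to release, it releases with probability

$$\rho(q)=\max\{0,\ 1-\alpha_1(1-q)\}\le q.$$

To learn the weights of the vote, define

$$k(q)=\frac{1-\rho(q)}{1-q},\qquad l(q)=\frac{\rho(q)}q,\qquad m(q)=\max\Big\{l(q),\ \frac{d\,l(q)-s\,k(q)}{w}\Big\}.$$

These extend to Lipschitz functions on $[0,1]$. Set

$$\psi(q,z)=s\,k(q)\tau(z)-m(q)\omega(z),\qquad \hat\psi_j(q)=s\,k(q)\hat\tau_j-m(q)\hat\omega_j,$$

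where $j$ indexes the records.

Write $\ell(b,z)$ and $\ell_{\boldsymbol\alpha}(b,z)$ for the contributions to $L$ and $L_{\boldsymbol\alpha}$ of releasing with probability $b$ to stratum $z$. The next lemma bounds an unidentified difference of losses by an identified quantity.

**Lemma 3.2 (Stratum-wise Inequality).** *Under (2), for all $q,b\in[0,1]$ and all six strata $z$,*

$$\ell(\rho(q),z)-\ell_{\boldsymbol\alpha}(b,z)\le(b-q)\,\psi(q,z).$$

It remains to find a vote for which the right-hand side is small on average against every policy. Let $\Lambda\ge1$ bound both the absolute value and the Lipschitz constant of $\hat\psi_j$ over all possible records. It depends only on the rewards, on $\boldsymbol\alpha$, and on the bound on the estimators.

**CF-Vote.**

1. Start from any $q\in\Pi$.
2. While some $\pi\in\Pi$ satisfies
$$\frac1n\sum_{j=1}^n\big(\pi(X_j)-q(X_j)\big)\,\hat\psi_j(q(X_j))>\frac1{\sqrt n},$$
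replace $q$ by $q+(\pi-q)/(\Lambda\sqrt n)$.
3. Output $\hat\pi(x)=\rho(q(x))$.

Each test in Step 2 is an ordinary maximization of a weighted reward over $\Pi$. If $\Delta=0$ and $\boldsymbol\alpha=(1,1,1)$, then $k=m=1$, and the method maximizes the objective of [13] up to $n^{-1/2}$.

Let $\mathfrak R_n(\Pi)=\mathbb E\sup_{\pi\in\Pi}\frac1n\sum_j\sigma_j\pi(X_j)$, where the $\sigma_j$ are independent uniform signs. This is $O(\sqrt{\log|\Pi|/n})$ for a finite class, and $O(\sqrt{V/n})$ for a class of VC dimension $V$. We take $\Pi$ countable to avoid questions of measurability.

**Theorem 3.3 (Loss Bound of CF-Vote).** *Assume (1) and (2). CF-Vote stops after at most $4\Lambda^2n$ updates. With probability at least $1-\delta$,*

$$L(\hat\pi)\le\inf_{\pi\in\Pi}L_{\boldsymbol\alpha}(\pi)+13\Lambda\,\mathfrak R_n(\Pi)+\frac{1+\Lambda\sqrt{2\log(1/\delta)}}{\sqrt n}.$$

*If every $\pi\in\Pi$ meets the budget $\mathbb E\,\pi(X)\le\epsilon$, then so does $\hat\pi$.*

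The theorem requires no smoothness, margin condition or correctly specified model.

### 3.3 Optimality

**Theorem 3.4 (Exact Achievable Region).** *A triple $\boldsymbol\alpha\in[1,\infty)^3$ is achievable if and only if it satisfies (2). In particular, the smallest achievable factor is*

$$\alpha^*=\frac{(\sqrt d+\sqrt w)^2}{(\sqrt d+\sqrt w)^2-|\Delta|}.$$

As $d\to\infty$, we have $\alpha^*\sim\frac12\sqrt{d/w}$, so the advantage over the learners of Theorem 3.1 is unbounded. When $\Delta>0$, the triple $(\alpha^*,\alpha^*,1)$ also satisfies (2). The comparator's harm then enters the bound with no inflation.

At the optimal factor, the remainder in Theorem 3.3 also has the right order.

**Theorem 3.5 (Rate Lower Bound).** *Let $\Delta\ne0$. There are $\kappa,N_0>0$, depending only on the rewards, with the following property. For every $N\ge N_0$ and $N_0\log N\le n\le\sqrt N$, there is a class of $N$ policies for which every learner has, on some population,*

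$$\mathbb E\,L(\hat\pi)\ge\alpha^*\min_{\pi\in\Pi}L(\pi)+\kappa\sqrt{\log N/n}.$$

## 4 MULTI-TREATMENT LEARNING APPROACH

We now allow $K\ge2$ treatments, such as several coupon values. Outcomes lie in any finite set $\mathcal Y$, such as the set of paths through a purchase funnel. A stratum is a vector $Z=(Z_1,\dots,Z_K)$ in a set $\mathcal Z\subseteq\mathcal Y^K$. Taking $\mathcal Z=\mathcal Y^K$ imposes no cross-world assumption.

A record is $(X,T,Z_T)$, where $T$ is independent of $Z$ given $X$ and the propensities $e(t\mid x)\ge\eta$ are known. Let $\mathcal A$ be a finite set of decisions. Let $\ell:\mathcal A\times\mathcal Z\to[0,1]$ be any loss, extended linearly to randomized decisions, and let $L(f)=\mathbb E\,\ell(f(X),Z)$. The comparator class $\mathcal H$ is a finite set of maps from features to $\mathcal A$. Achievable factors are defined as before.

A *blind hint* is a random pair $(B,Z)\in\mathcal A\times\mathcal Z$ such that $B$ is independent of each single coordinate $Z_t$. No experiment can detect such a hint, although it may say a great deal about the vector $Z$. Let $\alpha(\ell,\mathcal Z)$ be the least $\alpha\ge1$ such that

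$$\min_{a\in\mathcal A}\mathbb E\,\ell(a,Z)\le\alpha\,\mathbb E\,\ell(B,Z)\quad\text{for every blind hint},\tag{3}$$

and let it be $\infty$ if there is none. This definition involves no features, samples or comparator class.

**Theorem 4.1 (Characterization of the Optimal Factor).** *A factor $\alpha$ is achievable if and only if $\alpha\ge\alpha(\ell,\mathcal Z)$. In that case there is a constant $\Gamma=\Gamma(\ell,\mathcal Z,\alpha)$ such that, for every $\mathcal H$ and $\delta$, some learner $\hat f$ satisfies, with probability at least $1-\delta$,*

$$L(\hat f)\le\alpha\min_{h\in\mathcal H}L(h)+4\Gamma\sqrt{\frac{\log(2|\mathcal H|/\delta)}{\eta n}}.\tag{4}$$

The learner again turns a weighted vote into a randomized decision, with the following notion in place of Lemma 3.2. Call $\phi(z)=\sum_t\phi_t(z_t)$ *additive*, and put $\|\phi\|=\sum_t\max_y|\phi_t(y)|$. Let $p=(p_1,\dots,p_K)$ be the marginals of a law on $\mathcal Z$. They determine the mean $\mathbb E_p\phi$ of every additive function.

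A *$\Gamma$-certificate at $p$* consists of a distribution $\rho$ on $\mathcal A$ and additive functions $(\phi^b)_{b\in\mathcal A}$ such that, for all $b\in\mathcal A$ and $z\in\mathcal Z$,

$$\|\phi^b\|\le\Gamma,\qquad \ell(\rho,z)-\alpha\,\ell(b,z)\le\phi^b(z),\qquad \mathbb E_p\phi^b\le0.\tag{5}$$

**Lemma 4.2 (Learning from Certificates).** *If $\Gamma\ge1$ and every $p$ has a $\Gamma$-certificate, then some learner satisfies (4).*

This learner never estimates the conditional marginals of $Z$ given $X$.

Our first application returns to Table 1, now with an arbitrary reward $r_z$ for releasing to stratum $z$. Releasing loses $\max(-r_z,0)$, and withholding loses $\max(r_z,0)$. Number the pairs $\{\mathrm{CT},\mathrm{AB}\}$ and $\{\mathrm{CB},\mathrm{SD}\}$ so that the total reward of pair 1 exceeds that of pair 2 by $\bar\Delta\ge0$. Let $A_i$ and $G_i$ be the total losses of releasing and of withholding on pair $i$.

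**Corollary 4.3 (Arbitrary Rewards).** *Suppose that some reward is positive and some is negative. The optimal factor $\alpha$ is $1$ if $\bar\Delta=0$. Otherwise it is given by*

$$1-\frac1\alpha=\sup_{0<\theta<1}\ \frac{\bar\Delta}{\max\big\{\frac{A_1}{\theta}+\frac{A_2}{1-\theta},\ \frac{G_1}{\theta}+\frac{G_2}{1-\theta}\big\}}.$$

Our second application is the prediction of the stratum itself. Here $\mathcal A=\mathcal Z=\mathcal Y^K$ with $|\mathcal Y|\ge2$, and $\ell(a,z)=\mathbb I(a\ne z)$. A prediction is correct only if all $K$ potential outcomes are correct.

**Theorem 4.4 (Optimal Strata Prediction).** *For every finite $\mathcal H$, some learner outputs a randomized predictor $\hat f$ such that, with probability at least $1-\delta$,*

$$\mathbb P(\hat f(X)\ne Z)\le\big(2-2^{1-K}\big)\min_{h\in\mathcal H}\mathbb P(h(X)\ne Z)+6\sqrt{\frac{\log(2|\mathcal H|/\delta)}{\eta n}}.$$

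*No smaller factor is achievable.*

Thus, in large samples, observing one outcome per user instead of all $K$ less than doubles the guaranteed error. Under uniform randomization, the sample size needed is linear in $K$, although there are $|\mathcal Y|^K$ strata.

## 5 EXAMPLES

**Harm-Averse Coupons.** Table 3 evaluates Theorems 3.1 and 3.4. Its entries are values of the formulas, not experimental results.

**Table 3: Factors for $s=1$, $c=0.4$ and $c'=0$.**

| Harm $d$ | 1.4 | 3.6 | 10 | 40 |
|---|---|---|---|---|
| Consistent under five strata, at least | 1 | 2.57 | 7.14 | 28.57 |
| Proper, at least | 1 | 1.83 | 4.23 | 15.48 |
| CF-Vote (optimal) | 1 | 1.52 | 2.48 | 4.94 |

**Responder Classification.** Suppose that every user collects, so that only the four classical response types remain. With $s=c=c'=d=1$, the loss is the error in classifying whether $Y(1)>Y(0)$. Kallus [6] studied this task under monotonicity. The lower bounds in Theorems 3.1 and 3.4 use only these four types. Without monotonicity, the optimal factor is therefore $(5+4\sqrt2)/7$, and proper learners cannot improve on $3$.

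## 6 RELATED WORK

**Counterfactual Policy Learning.** Rewards that depend on the response type appear in unit selection [12], responder classification [6], and asymmetric utilities [1]. Koch and Imai characterize the identified losses [8] and the identifying support restrictions [9]. Without identification, one can estimate sharp bounds [7], optimize or constrain a worst-case criterion [1, 14, 20], or control harm by conformal methods [5]. Our benchmark is instead the true loss of the best comparator. To our knowledge, the published literature does not give the optimal factors for this benchmark. Bounding an unidentified mean by an additive dual function is a known device; see in particular [4].

**Agnostic Learning and Partial Monitoring.** The closest analogue of our question is in density estimation, where Bousquet, Kane and Moran [2] proved that the optimal factor is $3$ for proper learners and $2$ in general. The minimax step in Lemma 4.2 follows ideas from partial monitoring [11, 17, 19], and its weight update is that of [3]. Variables independent of each coordinate of a vector have been studied in privacy [18]. Step 2 of CF-Vote is the Frank–Wolfe method for a nonconcave objective [10].

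## 7 CONCLUSION

Counterfactual strata can be learned up to a constant factor without being identified. We determined this factor for incentive policies and for strata prediction, and characterized it for all finite counterfactual problems. The guarantees are strongest when some comparator predicts the strata well, and the lower bounds show that this dependence is unavoidable. We still assume unconfoundedness, overlap and no interference. The general learner of Section 4 enumerates $\mathcal H$, and we leave open an equally general learner that uses only an optimization oracle.

## A PROOF

**Lemma A.1 (Uniform Convergence [16] and Vector Contraction [15]).**

*(a) Let $\mathcal F$ be a class of functions with values in $[-\Lambda,\Lambda]$, and let $O_1,\dots,O_n$ be i.i.d. With probability at least $1-\delta$,*

$$\sup_{f\in\mathcal F}\Big(\mathbb Ef-\frac1n\sum_jf(O_j)\Big)\le2\,\mathfrak R_n(\mathcal F)+\Lambda\sqrt{2\log(1/\delta)/n}.$$

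*(b) Let $\mathcal G$ be a class of maps into $\mathbb R^2$, and let each $F_j:\mathbb R^2\to\mathbb R$ be $M$-Lipschitz in the Euclidean norm. For fixed points $x_j$ and independent uniform signs,*

$$\mathbb E\sup_{g\in\mathcal G}\sum_j\sigma_jF_j(g(x_j))\le\sqrt2M\;\mathbb E\sup_{g\in\mathcal G}\sum_j\big(\sigma_{j1}g_1(x_j)+\sigma_{j2}g_2(x_j)\big).$$

The lower bounds use two laws on strata. For $\nu\ge0$, writing a stratum for its point mass, let

$$P_\nu=\frac{\mathrm{CT}+\mathrm{AB}+\nu\,\mathrm{CB}}{2+\nu},\qquad Q_\nu=\frac{\mathrm{SD}+(1+\nu)\,\mathrm{CB}}{2+\nu}.$$

By Table 1, they generate records with the same law. After multiplication by $2+\nu$, the losses of releasing and of withholding are $(w,\ \nu s)$ under $P_\nu$, and $(d,\ (1+\nu)s)$ under $Q_\nu$.

### Theorem 3.1 (Limits of Proper and Five-Strata Learners)

*Proof.* (a) Let $X\in\{0,1\}^N$ have independent Bernoulli($\theta$) coordinates, and let $\Pi$ consist of the policies $\pi_i(x)=x_i$.

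Suppose that $\Delta\ge0$. In population $j$, draw $Z$ from $P_0$ if $x_j=1$ and from $Q_0$ otherwise. Then

$$2L(\pi_j)=\theta w+(1-\theta)s,\qquad 2L(\pi_i)=2L(\pi_j)+\theta(1-\theta)\Delta\quad(i\ne j).$$

The records have the same law in all $N$ populations. Hence, for some $j$, a proper learner puts expected weight at most $1/N$ on $\pi_j$. Its factor is therefore at least

$$1+\Big(1-\frac1N\Big)\frac{\Delta}{s/\theta+w/(1-\theta)}.$$

Take $\theta=\sqrt s/(\sqrt s+\sqrt w)$ and let $N\to\infty$.

If $\Delta<0$, exchange $P_0$ and $Q_0$. Then $2L(\pi_j)=\theta d$ and $2L(\pi_i)=\theta d+\theta(1-\theta)|\Delta|$. Letting $N\to\infty$ and $\theta\to0$ gives $1+|\Delta|/d=(s+w)/d$.

(b) Take a single feature value, $\Pi=\{0,1\}$, and $\nu>w/s$. The law $P_\nu$ has no Sleeping Dogs, and releasing is strictly better under it. So the learner's expected release probability tends to $1$. The same happens under $Q_\nu$, where the ratio of its expected loss to $L(0)$ tends to $d/((1+\nu)s)$. Let $\nu\downarrow w/s$. □

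### Lemma 3.2 (Stratum-wise Inequality)

*Proof.* By continuity, assume $0<q<1$. We omit the argument $q$. Both sides vanish on NB and NT. On CB, since $k\le\alpha_1$,

$$s(1-\rho)-\alpha_1s(1-b)\le sk(1-q)-sk(1-b)=(b-q)sk.$$

Put $m'=(sk+wm)/d=\max\{l,\ (sk+wl)/d\}$, so that $\psi(q,\mathrm{SD})=-dm'$. It suffices to prove

$$\rho-\alpha_2b\le(q-b)m\quad\text{(for AB and CT)},\qquad \rho-\alpha_3b\le(q-b)m'\quad\text{(for SD)}.$$

Both inequalities are affine in $b$. They hold at $b=0$, because $\rho=ql$ and $m,m'\ge l$. At $b=1$ they read

$$(1-q)m\le\alpha_2-\rho,\qquad(1-q)m'\le\alpha_3-\rho.$$

The first entry $l$ of each maximum satisfies these bounds, since $(1-q)l+\rho=l\le1$. For the second entries, we need

$$(1-q)(dl-sk)\le w(\alpha_2-\rho),\qquad(1-q)(sk+wl)\le d(\alpha_3-\rho).\tag{6}$$

If $\rho=0$, then $l=0$ and $(1-q)k=1$. So (6) reads $-s\le w\alpha_2$ and $s\le d\alpha_3$, and both are true.

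If $\rho>0$, then

$$k=\alpha_1,\qquad l=\alpha_1-\frac{\alpha_1-1}{q},\qquad \frac{\alpha_i-\rho}{1-q}=\alpha_1+\frac{\alpha_i-1}{1-q}.$$

Dividing (6) by $1-q$ turns it into

$$\alpha_1\Delta\le\frac{(\alpha_1-1)d}{q}+\frac{(\alpha_2-1)w}{1-q},\qquad-\alpha_1\Delta\le\frac{(\alpha_1-1)w}{q}+\frac{(\alpha_3-1)d}{1-q}.$$

These follow from (2) and the Cauchy–Schwarz identity

$$\inf_{0<q<1}\Big(\frac xq+\frac y{1-q}\Big)=(\sqrt x+\sqrt y)^2\qquad(x,y\ge0).\tag{7}$$

□

### Theorem 3.3 (Loss Bound of CF-Vote)

*Proof.* Let $J(q)=\frac1n\sum_j\int_0^{q(X_j)}\hat\psi_j(t)\,dt$, so that $|J|\le\Lambda$. An update has step size $\gamma=1/(\Lambda\sqrt n)\le1$ and keeps $q$ in $\mathrm{conv}(\Pi)$. Since each $\hat\psi_j$ is $\Lambda$-Lipschitz, it increases $J$ by at least

$$\frac{\gamma}{\sqrt n}-\frac{\Lambda\gamma^2}2=\frac1{2\Lambda n}.$$

There are therefore at most $4\Lambda^2n$ updates.

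For $\pi\in\Pi$ and $q\in\mathrm{conv}(\Pi)$, define the function of one record $f_{\pi,q}=(\pi(X)-q(X))\hat\psi(q(X))$. Lemma 3.2 and (1) give

$$L(\rho\circ q)-L_{\boldsymbol\alpha}(\pi)\le\mathbb Ef_{\pi,q}.$$

The map $(b,q)\mapsto(b-q)\hat\psi_j(q)$ is bounded by $\Lambda$ and is $\sqrt5\Lambda$-Lipschitz on $[0,1]^2$. It extends to $\mathbb R^2$ by projection. Since $\mathfrak R_n(\mathrm{conv}(\Pi))=\mathfrak R_n(\Pi)$, Lemma A.1(b) shows that the class of all $f_{\pi,q}$ has Rademacher complexity at most $2\sqrt{10}\,\Lambda\,\mathfrak R_n(\Pi)$.

At termination, the empirical mean of $f_{\pi,q}$ is at most $n^{-1/2}$ for every $\pi$. Lemma A.1(a) and $4\sqrt{10}<13$ now give the bound. The budget claim follows from $\hat\pi\le q\in\mathrm{conv}(\Pi)$. □

### Theorem 3.4 (Exact Achievable Region)

*Proof.* Sufficiency follows from Theorem 3.3. For necessity, assume $\Delta\ne0$, since otherwise (2) always holds. Take a single feature value and $\Pi=\{0,1\}$.

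Fix $g_+,g_->0$ with $g_++g_-=|\Delta|$, and define two laws as follows.

- If $\Delta>0$, set $\nu s=w+g_+$ and $(P_+,P_-)=(P_\nu,Q_\nu)$.
- If $\Delta<0$, set $\nu s=d-s+g_+$ and $(P_+,P_-)=(Q_\nu,P_\nu)$.

In both cases $\nu>0$. With losses multiplied by $2+\nu$, releasing is better by $g_+$ under $P_+$, and withholding is better by $g_-$ under $P_-$.

For a release probability $r$, let $F_+(r)=L(r)-L_{\boldsymbol\alpha}(1)$ under $P_+$, and $F_-(r)=L(r)-L_{\boldsymbol\alpha}(0)$ under $P_-$, on the same scale. If $\Delta>0$, then

$$F_+(r)=(1-r)g_+-(\alpha_2-1)w,\qquad F_-(r)=rg_--(\alpha_1-1)(d-g_-).$$

If $\Delta<0$, the same formulas hold with $w$ and $d$ exchanged and $\alpha_3$ in place of $\alpha_2$. Therefore

$$\frac{F_+(r)}{g_+}+\frac{F_-(r)}{g_-}=\begin{cases}\alpha_1-(\alpha_2-1)w/g_+-(\alpha_1-1)d/g_-,&\Delta>0,\\ \alpha_1-(\alpha_3-1)d/g_+-(\alpha_1-1)w/g_-,&\Delta<0,\end{cases}\tag{8}$$

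which does not depend on $r$.

If (2) fails, then by (7) some choice of $g_\pm$ makes (8) positive. Any learner has the same expected release probability under $P_+$ and $P_-$. Its excess over the benchmark is thus at least a positive constant on one of them, for every $n$. Hence $\boldsymbol\alpha$ is not achievable.

For $\boldsymbol\alpha=(\alpha,\alpha,\alpha)$, condition (2) reads $\alpha|\Delta|\le(\alpha-1)(\sqrt d+\sqrt w)^2$. Since $|\Delta|\le\max(d,w)<(\sqrt d+\sqrt w)^2$, this is equivalent to $\alpha\ge\alpha^*$. □

### Theorem 3.5 (Rate Lower Bound)

*Proof.* Take $\boldsymbol\alpha=(\alpha^*,\alpha^*,\alpha^*)$ and $e\equiv1/2$. Since $\alpha^*>1$, the infimum in (7) is attained, and some choice of $g_\pm$ makes (8) zero. With $\theta=g_-/|\Delta|$, we get $\theta F_++(1-\theta)F_-\equiv0$.

Replace each $P_\pm$ by its equal mixture with NB. This only rescales the losses. For small $\zeta>0$, define the probability laws

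$$P_+^\zeta=P_++\frac\zeta\theta(\mathrm{CB}-\mathrm{NB}),\qquad P_-^\zeta=P_--\frac\zeta{1-\theta}(\mathrm{CB}-\mathrm{NB}).$$

Use the features and policies from the proof of Theorem 3.1(a), and let $X^{(j)}$ be coordinate $j$ of $X$. Population $j$ draws $Z$ from $P_+^\zeta$ if $X^{(j)}=1$, and from $P_-^\zeta$ otherwise.

The perturbation leaves the loss of each constant policy unchanged, and it lowers $L(\pi_j)$ by $s\zeta$. So each constant policy has loss $\alpha^*L(\pi_j)+\alpha^*s\zeta$. The conditional loss is affine in the release probability, with a slope that depends only on $X^{(j)}$ and has mean zero. Hence every policy $f$ satisfies

$$L(f)-\alpha^*L(\pi_j)\ge\alpha^*s\zeta-\kappa_1|f_j|,\qquad f_j=\mathbb E[f(X)(X^{(j)}-\theta)].$$

Here and below, the constants $\kappa_i$ depend only on the rewards. Bessel's inequality gives $\sum_jf_j^2\le1$.

At $\zeta=0$, a record has the same law $\mathbb P_0$ for all $j$. Given $X$, the perturbation moves mass $O(\zeta)$ between $(T,C,Y)=(1,1,1)$ and $(1,0,0)$. Both have constant positive probability. The law $\mathbb P_j$ of a record in population $j$ therefore satisfies $\chi^2(\mathbb P_j\|\mathbb P_0)\le\kappa_2\zeta^2$. For the output $f$ of any learner, Cauchy–Schwarz gives

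$$\frac1N\sum_j\mathbb E_j|f_j|\le e^{\kappa_2n\zeta^2/2}\Big(\frac1N\sum_j\mathbb E_0f_j^2\Big)^{1/2}\le e^{\kappa_2n\zeta^2/2}N^{-1/2}.$$

Choose $\zeta^2=\log N/(2\kappa_2n)$, which is small enough when $N_0$ is large. The last bound becomes $N^{-1/4}\le n^{-1/2}$. Thus some population has expected excess at least $\alpha^*s\zeta-\kappa_1n^{-1/2}$. For large $N_0$, this is at least $\alpha^*s\zeta/2$. □

### Lemma 4.2 (Learning from Certificates)

*Proof.* Let $\mathcal K$ be the compact convex set of tuples $(\rho,(\phi^b)_b)$ that satisfy the first two conditions in (5). Fix a distribution $q$ on $\mathcal A$. For every law $P$ on $\mathcal Z$, some element of $\mathcal K$ has $\sum_bq_b\mathbb E_P\phi^b\le0$. This expression is bilinear, so the minimax theorem gives $(\rho_q,(\phi_q^b)_b)\in\mathcal K$ with

$$\sum_bq_b\,\phi_q^b(z)\le0\quad\text{for all }z\in\mathcal Z.\tag{9}$$

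We take the solution of least Euclidean norm, which is a Borel function of $q$.

Put $U=\log(2|\mathcal H|/\delta)$. If $\eta n<4U$, then (4) is trivial. Otherwise set $\lambda=\sqrt{\eta U/n}/\Gamma$ and $W_0(h)=1$. For each record $(X_j,T_j,Y_j)$ in turn, define

$$q_j(x)_b=\frac{\sum_{h:h(x)=b}W_{j-1}(h)}{\sum_hW_{j-1}(h)},\qquad g_j(h)=\frac{\big(\phi^{h(X_j)}_{q_j(X_j)}\big)_{T_j}(Y_j)}{e(T_j\mid X_j)},$$

and update $W_j(h)=W_{j-1}(h)(1+\lambda g_j(h))$. The output is $\hat f(x)=\frac1n\sum_j\rho_{q_j(x)}$.

We have $\lambda|g_j(h)|\le\lambda\Gamma/\eta\le1/2$. Given the earlier records, $g_j(h)$ has second moment at most $\Gamma^2/\eta$, and its mean is

$$\bar g_j(h)=\mathbb E_{X,Z}\,\phi^{h(X)}_{q_j(X)}(Z)\ge L(\rho_{q_j(\cdot)})-\alpha L(h).\tag{10}$$

By (9), $\sum_hW_{j-1}(h)\bar g_j(h)\le0$. So $\sum_hW_j(h)$ is a nonnegative supermartingale that starts at $|\mathcal H|$. By Markov's inequality, with probability at least $1-\delta/2$ we have $\log W_n(h)\le U$ for all $h$.

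Next, $1/(1+x)\le1-x+2x^2$ for $|x|\le1/2$. Conditioning step by step shows that

$$\frac1{W_n(h)}\exp\Big(\lambda\sum_j\bar g_j(h)-\frac{2n\lambda^2\Gamma^2}\eta\Big)$$

has mean at most $1$. With probability at least $1-\delta/2$, it is at most $e^U$ for all $h$. On both events,

$$\frac1n\sum_j\bar g_j(h)\le\frac{2U}{\lambda n}+\frac{2\lambda\Gamma^2}\eta=4\Gamma\sqrt{\frac U{\eta n}}.$$

Averaging (10) over $j$ proves (4). □

### Theorem 4.1 (Characterization of the Optimal Factor)

*Proof.* Suppose that a blind hint violates (3). Take a single feature value, and let $\mathcal H$ contain all constant decisions. Draw $B$, and let the population be the law of $Z$ given $B$. All these populations have the same marginals, so the records are independent of $B$. Averaged over $B$, the learner's loss minus $\alpha$ times the loss of decision $B$ is at least

$$\min_a\mathbb E\,\ell(a,Z)-\alpha\,\mathbb E\,\ell(B,Z)>0$$

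for every $n$. Hence $\alpha$ is not achievable.

Conversely, assume (3) and fix $p$. Consider the laws $\mu$ on $\mathcal A\times\mathcal Z$ satisfying $\mu(B=b,Z_t=y)=\mu(B=b)\,p_t(y)$ for all $b,t,y$. They form a polytope of blind hints. By (3) and the minimax theorem, some $\rho$ has $\mathbb E_\mu[\ell(\rho,Z)-\alpha\ell(B,Z)]\le0$ throughout this polytope.

Taking $B\equiv b$ shows that $F^b=\ell(\rho,\cdot)-\alpha\ell(b,\cdot)$ has nonpositive mean under every law with marginals $p$. By linear programming duality,

$$\min\{\mathbb E_p\phi:\ \phi\text{ additive},\ \phi\ge F^b\text{ on }\mathcal Z\}\le0.$$

View additive functions as a subspace of $\mathbb R^{\mathcal Z}$. The feasible polyhedron contains no line, so the minimum is attained at a vertex. A vertex is the unique additive function that agrees with $F^b$ on some subset of $\mathcal Z$. There are finitely many subsets, and $|F^b|\le\alpha$. So the vertices are bounded uniformly in $p$ and $b$.

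Fixing a linear choice of the components $\phi_t$ gives a uniform bound $\Gamma\ge1$ on their norms. Lemma 4.2 completes the proof. □

### Corollary 4.3 (Arbitrary Rewards)

*Proof.* We compute the constant in (3), which is unchanged by rescaling the loss. A nonconstant blind hint consists of two laws with equal marginals, $P_1$ given "release" and $P_2$ given "withhold", and the probability $t$ of "release".

Let $a_i$ and $b_i$ be the losses of releasing and of withholding under $P_i$. Put $g_1=b_1-a_1$ and $g_2=a_2-b_2$. The hint has loss $ta_1+(1-t)b_2$. The best constant decision exceeds this by $\min\{tg_1,(1-t)g_2\}$.

A ratio above $1$ therefore requires $g_1,g_2>0$. In that case the ratio is largest when $tg_1=(1-t)g_2$. Its value $\alpha$ then satisfies $1-1/\alpha=1/M$, where

$$M=1+\frac{a_1}{g_1}+\frac{b_2}{g_2}=\frac{a_1}{g_1}+\frac{a_2}{g_2}=\frac{b_1}{g_1}+\frac{b_2}{g_2}.$$

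By Table 1, laws with equal marginals differ by a multiple of $\mathrm{CT}+\mathrm{AB}-\mathrm{CB}-\mathrm{SD}$. Also, $g_1+g_2$ is the difference of their mean rewards. This settles the case $\bar\Delta=0$.

If $\bar\Delta>0$, rescale both laws so that $P_i$ has unit mass on each stratum of pair $i$, plus a common nonnegative measure. Then $g_1+g_2=\bar\Delta$, $a_i=A_i+A'$ and $b_i=G_i+G'$. Every pair $A',G'\ge0$ occurs, because rewards of both signs exist.

Fixing $g_1=\theta\bar\Delta$ fixes $G'-A'$. Subject to this, $M$ is smallest when $\min(A',G')=0$, and then

$$M=\max\Big\{\frac{A_1}{g_1}+\frac{A_2}{g_2},\ \frac{G_1}{g_1}+\frac{G_2}{g_2}\Big\}.$$

Optimizing over $\theta$ gives the formula. □

### Theorem 4.4 (Optimal Strata Prediction)

*Proof.* Put $\beta=2^{-K}\le1/4$ and $\alpha=2-2\beta\ge3/2$.

*Lower bound.* Let $B$ be uniform on $\{0,1\}^K$. Let $Z$ equal $B$ or its coordinatewise complement, each with probability $1/2$. This hint is blind and has loss $1/2$. Since $Z$ is uniform, every constant prediction has loss at least $1-\beta$. By Theorem 4.1, no factor below $\alpha$ is achievable.

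*Upper bound.* By Lemma 4.2, it suffices to give a $3/2$-certificate at every $p$.

Let $a_t$ and $a_t'$ be the most likely and second most likely values under $p_t$. Let $r$ be a treatment that minimizes $p_t(a'_t)$. Define

$$S=\{z:\ z_r=a_r,\ \ z_t\in\{a_t,a_t'\}\text{ for }t\ne r\},$$

$$u_0=\max\{0,\ \min_tp_t(a_t)-\tfrac12\},\qquad\gamma=\min\{1,4u_0\}.$$

Let $\rho$ choose $a=(a_1,\dots,a_K)$ with probability $\gamma$, and a uniform point of $S$ otherwise. As $|S|=2^{K-1}$, we have $\rho(z)\ge2\beta(1-\gamma)$ on $S$.

For each $b\in\mathcal Y^K$, we need an additive function of nonpositive mean that dominates

$$F^b(z)=1-\alpha-\rho(z)+\alpha\,\mathbb I(z=b).$$

Write $\min_tp_t(b_t)=\frac12-u$, with the minimum attained at $t=i$. If $b\ne a$, then some $b_t\ne a_t$, and $p_t(b_t)\le\min\{\frac12,1-p_t(a_t)\}$. Hence

$$u\ge u_0\ge0\quad\text{and}\quad\gamma\le4u\qquad(b\ne a).\tag{11}$$

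In the first three cases below, we use

$$\phi^b(z)=1-\alpha+(\alpha-\rho(b))\,\mathbb I(z_i=b_i).$$

This function dominates $F^b$ and has norm at most $1$. Its mean is

$$\mathbb E_p\phi^b=\beta-\alpha u-\rho(b)\big(\tfrac12-u\big).$$

*Case 1: some $b_t\notin\{a_t,a_t'\}$.* Then $p_t(b_t)\le1/3$, so $u\ge1/6$. Thus $\alpha u\ge1/4\ge\beta$, and the mean is nonpositive.

*Case 2: $b=a$.* If $u\ge0$, then $\gamma=0$ and the mean is $(2\beta-\alpha)u\le0$. Otherwise $u=-u_0$ and $\rho(a)=2\beta+\gamma(1-2\beta)$. The mean is then

$$(1-2\beta)\big[2u_0-\gamma(\tfrac12+u_0)\big].$$

This is nonpositive when $\gamma=4u_0$. It is also nonpositive when $\gamma=1$, because $u_0\le1/2$.

*Case 3: $b\in S\setminus\{a\}$.* By (11), the mean is

$$\beta-\alpha u-\beta(1-\gamma)(1-2u)\le\beta(\gamma+2u)-\alpha u\le(6\beta-\alpha)u\le0.$$

*Case 4: every $b_t\in\{a_t,a_t'\}$, and $b_r=a_r'$.* By the choice of $r$, we have $p_r(a_r')=\frac12-u$, and $p_t(a_t')\ge\frac12-u$ for all $t$. Put

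$$I(z)=\mathbb I(z_r=a_r)-\sum_{t\ne r}\mathbb I(z_t\notin\{a_t,a_t'\})\le\mathbb I(z\in S),$$

$$\phi^b(z)=1-\alpha+\alpha\,\mathbb I(z_r=a_r')-2\beta(1-\gamma)I(z).$$

This function dominates $F^b$. With the constant absorbed into coordinate $r$, that component takes values in $[-1,1]$. So $\|\phi^b\|\le1+2\beta(K-1)\le3/2$. Its mean is

$$\beta-\alpha u-2\beta(1-\gamma)\,\mathbb E_pI.$$

If $\gamma=0$, we use $p_t(a_t)\ge\frac12-u$ to get $\mathbb E_pI\ge\frac12-(2K-1)u$. The mean is at most $(4K\beta-2)u$, which is nonpositive because $2K\le2^K$.

If $\gamma>0$, then every $p_t(a_t)>\frac12$, so $\mathbb E_pI\ge\frac12-(K-1)u$. By (11), the mean is at most

$$\beta\gamma+2\beta(K-1)u-\alpha u\le\big(2\beta(K+2)-2\big)u,$$

which is nonpositive because $K+2\le2^K$.

The four cases cover every $b$. Lemma 4.2 with $\Gamma=3/2$ gives the stated bound. □
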